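# The Price of Local Calibration in Private Selection: A Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Private selection returns one of $m$ public candidates whose data-dependent score is nearly maximal. Methods based on local sensitivity aim to do as well, at each dataset, as a mechanism designed for the neighborhood of that dataset. We determine how closely any mechanism can meet this aim. The benchmark is the least regret of an $\varepsilon$-differentially private mechanism tailored to the neighborhood, in the worst case over public offsets to the scores.

For every score, every adjacency relation and every $j\ge1$, a single mechanism with budget $O(2^j\varepsilon)$ is within a factor $O(j(\log m)^{1/(j+1)})$ of the benchmark at all datasets. Our main result is that this trade-off is optimal, up to a constant in the budget and a factor $\operatorname{poly}(\log\log m)$ in the regret. The lower bound holds on the Boolean cube, for neighborhoods of any radius, and against approximate differential privacy. It encodes a reversible pebble game in the scores, so that space corresponds to regret and time to privacy loss. Thus instance optimality up to constants is impossible. The best common factor for budget and regret is $2^{\sqrt{\log_2\log m}}$, up to $\operatorname{poly}(\log\log m)$.

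## 1 Introduction

A selection problem has a private dataset $x$, a public range $\mathcal R$ of $m$ candidates, and a score $q(x,r)$. The regret of an answer is the amount by which its score falls short of the maximum. The standard solution under differential privacy (DP) is the exponential mechanism (EM) [2]. Its regret is of order $(\log m)/\varepsilon$ times the global sensitivity of $q$.

Global sensitivity may be determined by datasets far from the actual input. Smooth sensitivity [3], propose-test-release [4] and local dampening [5] use the behavior of the score near the input instead. Nguyen and Vullikanti [1] ask when such local information can replace global sensitivity in selection. They show that direct substitutions break privacy, and they give several valid calibrations. Their lower bounds concern EM with particular temperature rules, which leaves open what an arbitrary mechanism can achieve.

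We study the question in that generality: *can one private mechanism do as well, at every dataset, as the best mechanism built for the way the scores vary near that dataset?*

Let $\mathrm{Opt}_{\varepsilon,R}(x)$ be the least regret that an $\varepsilon$-DP mechanism can guarantee on the ball of radius $R$ around $x$. The mechanism may depend on the ball. We take the worst case over public offsets added to the candidates' scores. Like a sensitivity, the benchmark then depends only on the changes $q(z,\cdot)-q(x,\cdot)$, but it uses all the information in them. Regret is measured at confidence $3/4$ and written $\mathrm{err}$. Throughout, $L=\log m$.

### 1.1 Contributions

**Theorem 1.1 (The trade-off).** *Let $0<\varepsilon\le1/4$ and let $j\ge1$ be an integer.*

*(a) For every $m\ge3$, dataset graph and score, there is a pure $2^{j+4}\varepsilon$-DP mechanism $M$ such that, for all $x$ and all $R\ge4L/\varepsilon$,*
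$$\mathrm{err}_q(M,x)\le(2j+30)\,\lceil L^{1/(j+1)}\rceil\,\mathrm{Opt}_{\varepsilon,R}(x).$$

*(b) Suppose that $m$ exceeds an absolute constant and $L^{1/(j+1)}\ge\log^3L$. For every finite $R$ there is a score on a Boolean cube with the following property. Every $(2^{j-10}\varepsilon,\delta)$-DP mechanism $M$ with $\delta\le\varepsilon L^{-2^{j+2}}$ has a dataset $x$ at which*
$$\mathrm{err}_q(M,x)>\frac{L^{1/(j+1)}}{\log^3L}\,\mathrm{Opt}_{\varepsilon,R}(x).$$

The theorem and its proof have the following consequences.

- A constant factor in the budget buys a regret ratio $O(L^\eta)$ for any fixed $\eta>0$. No constant factor buys a ratio $L^{o(1)}$.
- If budget and regret may grow by the same factor, the optimal factor is $2^{\sqrt{\log_2L}}$, up to a power of $\log L$. To see this, take $j=\lceil\sqrt{\log_2L}\rceil$ in (a) and $j=\lfloor\sqrt{\log_2L}\rfloor-1$ in (b).
- Any smooth, data-dependent convex set of score changes can be used as if it were public, at a cost of $L^{o(1)}$ in regret and no cost in privacy.
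- For clique-densest $k$-set selection on sparse graphs, we improve the regret bound of [1] polynomially for cliques of size at least four.

Table 1 summarizes the guarantees.

| Mechanism | Budget factor | Ratio to the local optimum |
|---|---|---|
| EM at the true sensitivity (Proposition 4.1) | $\kappa$ | can be $\Omega(L/\kappa)$ |
| **Repeated reweighting** (Theorem 5.3) | $2^{j+4}$ | always $O(jL^{1/(j+1)})$ |
| **Any mechanism** (Theorem 6.1) | $2^{j-10}$ | can exceed $L^{1/(j+1)}/\log^3L$ |

*Table 1. Privacy budget against regret ratio.*

### 1.2 Structure of the paper

Section 2 defines the benchmark, and Section 3 discusses earlier work. Section 4 shows that scalar calibrations do not meet the benchmark and that offsets are needed in it. Sections 5 and 6 prove parts (a) and (b), and can be read independently. Section 7 gives the applications.

## 2 Preliminaries

**Definition 2.1 (Dataset graph and privacy).** As in [1], the datasets are the vertices of an undirected graph $\mathcal X$, with distance $d$ and closed balls $B(x,t)$. A mechanism assigns to each $x$ a law $M_x$ on $\mathcal R$. It is $(\varepsilon,\delta)$-DP if $M_x(A)\le e^\varepsilon M_{x'}(A)+\delta$ for all neighbors $x,x'$ and all $A\subseteq\mathcal R$. It is pure $\varepsilon$-DP if $\delta=0$.

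The Boolean cube is the graph of the usual add/remove model. We use the standard analysis of EM: if nonnegative weights have positive sum and change by a factor of at most $e^s$ across edges, then normalizing them gives a $2s$-DP mechanism.

**Regret and the benchmark.** The regret of $r$ is $g(x,r)=\max_{r'}q(x,r')-q(x,r)$. Let $\mathrm{err}_q(M,x)$ be the least $\alpha$ with $M_x\{r:g(x,r)\le\alpha\}\ge3/4$. For $b\in\mathbb R^{\mathcal R}$, the score $q+b$ is $q(x,r)+b_r$.

**Definition 2.2 (Local optimum).** With $M$ ranging over pure $\varepsilon$-DP mechanisms on $\mathcal X$,
$$\mathrm{Opt}_{\varepsilon,R}(x)=\sup_b\ \inf_M\ \sup_{z\in B(x,R)}\mathrm{err}_{q+b}(M,z).$$

**Definition 2.3 (Packing sensitivity).** A set $A\subseteq\mathcal R$ is an *$\alpha$-contest* on $Y\subseteq\mathcal X$ if there are offsets $b$ and witnesses $z_a\in Y$ such that
$$q(z_a,a)+b_a>q(z_a,a')+b_{a'}+\alpha\qquad\text{for all distinct }a,a'\in A.$$
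Let $\mathrm{PS}_\varepsilon(x)$ be the least $\alpha\ge0$ such that, for every $t\ge0$, every $\alpha$-contest on $B(x,t)$ has at most $e^{2\varepsilon t}$ members. It is $\infty$ if no such $\alpha$ exists. Otherwise the least value is attained, because the inequalities are strict.

**Lemma 2.4.** *Let $0<\varepsilon\le1/4$.*

1. *Suppose an $\alpha$-contest on $B(z,t)$ has more than $e^{2\varepsilon t}$ members. Then for some $b$, every $\varepsilon$-DP mechanism has $\mathrm{err}_{q+b}>\alpha$ somewhere in $B(z,t)$. Hence $\mathrm{PS}_\varepsilon(z)\le\mathrm{Opt}_{\varepsilon,R}(x)$ whenever $d(x,z)\le R-L/(2\varepsilon)$.*
2. *If $d(y,z)\le1/(4\varepsilon)$, each difference $q(\cdot,r)-q(\cdot,r')$ changes by at most $2\,\mathrm{PS}_\varepsilon(y)$ between $y$ and $z$.*

*Proof.* For the first part, let the contest have $N$ members. Then $N\ge2$ and $t<L/(2\varepsilon)$. Lower the offsets of the other candidates until they lose by more than $\alpha$ at every witness. Some member $a$ has $M_z(a)\le1/N$. Thus $M_{z_a}(a)\le e^{\varepsilon t}/N<N^{-1/2}<3/4$, and every other answer at $z_a$ has regret above $\alpha$.

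For the second part, suppose the change is larger. Center the difference with an offset. This makes $\{r,r'\}$ a $\mathrm{PS}_\varepsilon(y)$-contest on $\{y,z\}$, which is impossible since $e^{1/2}<2$. ∎

## 3 Related work

The calibrations in [1] summarize local behavior by one scale and pay a factor $\log m$. The generalized EM [6], local dampening [5] and the mechanisms studied in [7] allow a separate scale for each candidate. They do not exploit correlations between the changes of different scores.

The closest optimality result is that of Asi and Duchi [8]. They show that the inverse sensitivity mechanism matches a two-point local minimax risk when its budget is multiplied by roughly $\log m$. We adopt their convention of allowing a larger budget. Our benchmark uses a whole ball, as it must if the overhead is to fall below $\log m$: two-point problems do not detect the $\log m$ cost of ordinary selection. Lemma 2.4(1) is the standard packing argument [9]. Taking the worst case over offsets is analogous to using hereditary discrepancy for linear queries [10].

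**Ideas used in the upper bound.** Contests are a version with margins of the star number of Hanneke and Yang [11]. Lemma 5.1 parallels their bound on the disagreement coefficient. Suprema discounted by dataset distance come from the extension theorem of [12], and an envelope is also used for query release in [13]. The factor two paid in each round resembles that in selection from private candidates [14]. Recursive subsampling to create a margin appears in [15].

**Ideas used in the lower bound.** Our game is a variant of Bennett's reversible pebble game [16], whose time-space trade-off was analyzed by Knill [17]. Passing to a spread subfamily is a standard step in the study of sunflowers [18]. The embedding in the cube uses $\mathbb Z_2$-homology covers, as in [19]. The contrast between trees and graphs of large girth is familiar in coarse geometry [20].

## 4 Why simpler calibrations and benchmarks fail

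Even the exact sensitivity is not enough to calibrate EM competitively.

**Proposition 4.1.** *There is a score whose local and global sensitivities equal $1$ and for which $\mathrm{Opt}_{\varepsilon,R}\le(2\log3)/\varepsilon$ everywhere. On this score, EM with budget $\kappa\varepsilon$ has error $\lfloor2\log(m-1)/(\kappa\varepsilon)\rfloor$ at some dataset.*

*Proof.* Let $\mathcal X$ be the path $\mathbb Z$. Put $q(x,1)=x$ and $q(x,r)=0$ for $r\ne1$. For any offsets, it suffices to run EM on candidate $1$ and the best other candidate, which gives the first bound. At $x=\lfloor2\log(m-1)/(\kappa\varepsilon)\rfloor$, EM on the full range returns candidate $1$ with probability at most $1/2$. ∎

Without offsets, a local mechanism can memorize the center of its ball. No finite ratio is then possible with budget $o(\log m)$.

**Proposition 4.2.** *For $m=s^2$ there is a score for which every ball of radius $s/4$ admits a $0$-DP mechanism with zero error. Yet every $\varepsilon'$-DP mechanism with $e^{\varepsilon'}<3s/4$ has error $1$ somewhere.*

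*Proof.* Let $\mathcal X=[s]^s$ with Hamming adjacency, and put $q(x,(i,c))=\mathbf 1[x_i=c]$. On $B(x,s/4)$, ignore the input and return $(i,x_i)$ for a uniform $i$.

For the second claim, let $x$ be uniform. Privacy gives $\mathbb E\big[\mathbf 1[x_i=c]M_x(i,c)\big]\le e^{\varepsilon'}\,\mathbb E[M_x(i,c)]/s$. Summing over $(i,c)$ bounds the average success probability by $e^{\varepsilon'}/s$. ∎

## 5 Selection by repeated reweighting

The factor $\log m$ in EM comes from its uniform base measure. We replace that measure by data-dependent weights with a much smaller total, keeping unit weight on good candidates.

Fix $0<\varepsilon\le1/4$ and write $\mathrm{PS}=\mathrm{PS}_\varepsilon$. For integers $i\ge1$, put
$$S_z^i=\{r:g(z,r)\le i\,\mathrm{PS}(z)\}.$$
Empty suprema of nonnegative terms are zero.

**Lemma 5.1 (Isolation).** *Let $\mu$ be a measure on $\mathcal R$ of total mass at most $W$, where $W\ge1$. For all $x$ and $t\ge0$,*
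$$\sum_r\ \sup_{z\in B(x,t),\ i:\ r\in S_z^i}\ \frac{\mu(r)}{\max\{1,\mu(S_z^{i+1})\}}\le e^{4\varepsilon t}(1+4\log W).$$

*Proof.* For $y\ge1$, let $U_y$ consist of the candidates $r$ for which there are $z_r\in B(x,t)$ and $i_r$ with $r\in S_{z_r}^{i_r}$ and $\mu(S_{z_r}^{i_r+1})\le y$. Sample each $r\in U_y$ independently with probability $\mu(r)/(2y)$. Keep a sampled $r$ if no other sampled candidate lies in $S_{z_r}^{i_r+1}$. By a union bound, it is kept with probability at least $1/2$. So some outcome keeps a set $A$ with $|A|\ge\mu(U_y)/(4y)$.

If $|A|\ge2$, each $a\in A$ beats the other members at $z_a$ by more than $\mathrm{PS}(z_a)$. Let $z$ be the witness with the smallest packing sensitivity. Then $A$ is a $\mathrm{PS}(z)$-contest on $B(z,2t)$. In all cases, therefore, $|A|\le e^{4\varepsilon t}$ and $\mu(U_y)\le\min\{W,4ye^{4\varepsilon t}\}$.

The sum in the lemma equals $\int_1^\infty\mu(U_y)y^{-2}\,dy$. Split the integral at $y=W$. ∎

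Say that nonnegative weights $w_x(r)$ have *type* $(s,W,I)$ if, for all $x$, all neighbors $x'$ and all $r$,
$$w_x(r)\le e^sw_{x'}(r),\qquad w_x(\mathcal R)\le W,\qquad w_x(S_x^I)\ge1.$$

**Lemma 5.2 (One round).** *If $w$ has type $(s,W,I)$ and $K\ge1$ is an integer, then*
$$w'_x(r)=W^{1/K}\,w_x(r)\sup_{z,i:\ r\in S_z^i}\frac{e^{-8\varepsilon d(x,z)}}{\max\{1,w_x(S_z^{i+1})\}}$$
*has type $\big(2s+8\varepsilon,\ 5W^{1/K}(1+4\log W),\ I+K\big)$.*

*Proof.* The index set of the supremum does not depend on $x$. Across an edge, $w_x(r)$ and the denominator each change by a factor of at most $e^s$. The discount changes by a factor of at most $e^{8\varepsilon}$. This proves the first condition.

For the second, group the datasets $z$ by $l=\lfloor4\varepsilon d(x,z)\rfloor$. Lemma 5.1 gives
$$w'_x(\mathcal R)\le W^{1/K}(1+4\log W)\sum_{l\ge0}e^{-2l}e^{l+1},$$
and the series is less than $5$.

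For the third, note that $1\le w_x(S_x^I)\le w_x(S_x^{I+K})\le W$. So some $i\in[I,I+K-1]$ has $w_x(S_x^{i+1})\le W^{1/K}w_x(S_x^i)$. The term with this $i$ and $z=x$ gives $w'_x(S_x^i)\ge1$. ∎

**Theorem 5.3 (Reweighted exponential selection).** *Let $m\ge3$, $j\ge1$ and $J=\lceil L^{1/(j+1)}\rceil$. There is a pure $2^{j+4}\varepsilon$-DP mechanism with the following guarantee. For every $x$ and $0<\rho<1$, with probability at least $1-\rho$ its regret is at most*
$$\Big((2j+27)J+2\log\frac1\rho\Big)\sup_{z\in B(x,T)}\mathrm{PS}_\varepsilon(z),\qquad T=\frac{12J+\log(1/\rho)}{8\varepsilon}.$$

*Proof.* Start from $w\equiv1$ and apply Lemma 5.2 $j$ times with $K=2J$. We claim that after $i$ rounds the weights have type
$$\big(8\varepsilon(2^i-1),\ \exp(12J^{j+1-i}),\ 1+2iJ\big).$$
This holds for $i=0$. For $i<j$, put $X=J^{j-i}\ge J$. The logarithm of the next mass bound is at most $6X+\log(5+240X^2)\le12X$, which proves the claim.

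Let $w$ be the final weights. Put $I=1+2jJ$ and $Z_r=\{z:r\in S_z^I\}$, and sample from
$$M_x(r)\propto w_x(r)\,e^{-8\varepsilon d(x,Z_r)}.$$
These weights change by a factor of at most $\exp(2^{j+3}\varepsilon)$ across an edge, and their sum is at least $w_x(S_x^I)\ge1$. This proves privacy. It also shows that $d(x,Z_r)>T$ has probability at most $e^{12J-8\varepsilon T}=\rho$.

Otherwise $g(z,r)\le I\,\mathrm{PS}(z)$ for some $z\in B(x,T)$. Since $\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$, a shortest path from $x$ to $z$ splits into at most $8\varepsilon T+1$ pieces of length at most $1/(4\varepsilon)$. On each piece, apply Lemma 2.4(2) to $r$ and a maximizer at $x$. This gives
$$g(x,r)\le(I+16\varepsilon T+2)\sup_{B(x,T)}\mathrm{PS},$$
which implies the stated bound. ∎

For $\rho=1/4$ we have $T+L/(2\varepsilon)\le4L/\varepsilon$, because $J\le2L$. Lemma 2.4(1) now gives Theorem 1.1(a).

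## 6 Lower bounds

Each round of Section 5 doubles the privacy loss. We show that no mechanism avoids this doubling. The following statement implies Theorem 1.1(b).

**Theorem 6.1 (Locally easy, globally hard).** *Let $m$ exceed an absolute constant, and let $0<\varepsilon\le1/4$ and $R<\infty$. Let $j\ge1$ satisfy $\kappa:=L^{1/(j+1)}/\log^3L\ge1$. There is a score with $m$ candidates on a Boolean cube such that:*

1. *$\mathrm{Opt}_{\varepsilon,R}(x)\le5\log L$ at every dataset $x$;*
2. *every $(2^{j-10}\varepsilon,\ \varepsilon L^{-2^{j+2}})$-DP mechanism has error above $5\kappa\log L$ at some dataset.*

Each candidate will carry a state of a pebble game. A good state can always climb one step higher, into a much more common state. This rules out a global mechanism. A large contest could arise if many candidates could each win by climbing back down. We prevent this by making long descents slow and short descents easy for competitors to imitate.

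Throughout the section $m$ is sufficiently large, and
$$\theta=\lceil6\kappa\log L\rceil,\quad Q=j(\theta+1),\quad u=Q^j,\quad n=\theta u,$$
$$k=\lceil L^{2^{j+2}}\rceil,\quad p=\frac1{n+1},\quad\lambda=13\log L.$$
Since $\kappa\ge1$, we have $j\le\log L$. Therefore
$$n\log(2k)\le8\theta(\log L)(2Q)^j\le(56\kappa\log^2L)^{j+1}\le L/2.\tag{1}$$
In particular, $2n+1\le L$ and $L^8\le k\le e^{L/2}$.

### 6.1 A pebble game

A *state* is a set $\omega\subseteq\{0,\dots,n\}$ of pebbled positions that contains $0$. A *move* adds or removes a position $i\ge1$. It is legal if $i-1\in\omega$ and at most $\theta$ pebbles lie below $i$. Thus every legal move can be reversed. Pebbles above $i$ are not counted, which is essential in Lemma 6.3.

The *height* and *cost* of a state are
$$h(\omega)=\max\omega,\qquad\psi(\omega)=|\omega|+h(\omega)/u\in[1,L].$$
A move changes $h$ by at most $1$ and $\psi$ by at most $2$. If $\psi(\omega)\le\theta$, then $h(\omega)<n$ and adding $h(\omega)+1$ is legal. A *trajectory* is a sequence of states in which each step is a legal move or leaves the state unchanged.

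**Lemma 6.2 (Long climbs are slow).** *A trajectory whose first and last heights differ by $H$ has length at least $2^{j-1}(H-u)$.*

*Proof.* We first show by induction that pebbling the last position of an initially empty interval of length $Q^i$ takes at least $T_i=(2Q-\theta-1)^i$ moves inside that interval. This is clear for $i=0$.

Split an interval of length $Q^{i+1}$ into $Q$ equal blocks. Stop when the last position of the interval is first pebbled. By then, the last position of each block has been pebbled for a first time, at a cost of at least $T_i$ moves in that block. The final move is legal, so at least $Q-1-\theta$ of the first $Q-1$ blocks are empty again. By time reversal, emptying each of them cost another $T_i$ moves. The total is at least $T_{i+1}$.

Now $T_j=(2Q)^j(1-\frac1{2j})^j\ge2^{j-1}u$. Read the trajectory from its lower end. It crosses $\lfloor H/u\rfloor$ disjoint, initially empty intervals of length $u$. ∎

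For a trajectory $\omega_0,\dots,\omega_t$ with heights $h_0,\dots,h_t$, put
$$F_s=\max\{h_t+u,\ h_s,h_{s+1},\dots,h_t\}.$$
Call $s\ge1$ a *drop time* if $F_s<F_{s-1}$. There are at most $(\max_sh_s-h_t-u)_+\le2^{1-j}t$ drop times, by Lemma 6.2. The drop times of a suffix are exactly those of the whole trajectory that occur within the suffix.

**Lemma 6.3 (Shadow trajectory).** *Every trajectory $\omega_0,\dots,\omega_t$ has a shadow: a trajectory $\omega'_0,\dots,\omega'_t$ with $\omega'_0=\omega_0$ and $\psi(\omega'_t)\le\psi(\omega_t)+2$, whose height decreases only at drop times of the original.*

*Proof.* Put $E_s=\max\{h_0,\dots,h_s\}$ and $H_s=\min\{E_s,F_s\}\ge h_s$. Define $\omega'_s=\omega_s\cup\{H_s\}$, which has height $H_s$. Since $H_0=h_0$ and $H_t\le h_t+u$, the endpoint conditions hold. We check each step.

- If $H_s=H_{s-1}$, the original step changes nothing above $H_s$. If it toggles $H_s$, the shadow stays put. A move below $H_s$ remains legal in the shadow.
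- If $H_s>H_{s-1}$, then $E_s>E_{s-1}$. This forces $h=E$, and hence $H=h$, at both times. So the shadow makes the original step.
- If $H_s<H_{s-1}$, then $F_s<F_{s-1}$ and $s$ is a drop time. This forces $h=F$, and hence $H=h$, at both times. Again the shadow makes the original step. ∎

### 6.2 A hard dataset graph

Define a Markov chain on states. A legal move has probability $p/k$ if it lowers the height, and probability $p$ otherwise. The chain stays put with the remaining probability, which is at least $p$. It is reversible with respect to $\pi(\omega)\propto k^{h(\omega)}$. By (1), $\pi(\{0\})\ge(2k)^{-n}\ge m^{-1/2}$.

Let $\mathbb T$ be the $k$-regular tree, viewed as the free product of $k$ groups of order two. Its root $o$ is the identity, and its edges join $v$ to $vc$ for each generator $c$. Independently for each candidate $r$, draw $X_r(o)\sim\pi$ and run the chain outward along all edges, with independent transitions. By reversibility, the law of $X$ is invariant under automorphisms of $\mathbb T$.

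Let $\mathbb T_0$ be the ball of radius $\lceil L\rceil$ around $o$. The *window* at $v$ is the array
$$W(v)=(X_r(vw))_{r\in\mathcal R,\ w\in\mathbb T_0}.$$
We consider only windows of positive probability.

A *ladder* of depth $t$ and size $N$ in $W(o)$ consists of a vertex $v$, distinct descendants $z_1,\dots,z_N\in\mathbb T_0$ at distance $t$ from $v$, and distinct candidates $a_1,\dots,a_N$. They must satisfy two conditions.

- The trajectories of $X_{a_i}$ from $v$ to $z_i$ all have the same drop times.
- Whenever $i<i'$, we have $\psi(X_{a_i}(z_{i'}))>\psi(X_{a_i}(z_i))+2$.

A window is *tame* if every ladder of depth $t$ in it has size at most $(2L^{12})^t$.

**Lemma 6.4.** *The window $W(o)$ is tame with probability at least $1-e^{-L}$.*

*Proof.* For a ladder, put $p_s=p/k$ at its drop times and $p_s=p$ otherwise. Let $N(w)$ count the $z_i$ at or below $w$. Call the ladder *spread* if $N\ge2$ and every $w$ at distance $s\le t$ below $v$ satisfies
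$$N(w)\le N\prod_{s'\le s}(p_{s'}/L^3).$$

*Reduction to spread ladders.* Suppose a ladder has $N>(2L^{12})^t$. For $w$ at distance $s$ below $v$, put $\Phi(w)=N(w)\prod_{s<s'\le t}(p_{s'}/L^3)$. Then $\Phi(z_i)=1$. Also $\Phi(v)>1$, because $p\ge1/L$, there are at most $2^{1-j}t$ drop times, and $k^{2^{1-j}}\le2L^8$. The pairs $(z_i,a_i)$ below a maximizer of $\Phi$ therefore form a spread ladder rooted at that maximizer.

*One spread ladder.* Fix $v$, the $z_i$, the $a_i$ and their trajectories, with common drop times and satisfying the spread condition. Let $i\le\lfloor N/2\rfloor$. If these data form a ladder, then $X_{a_i}$ starts at $v$ in its prescribed state. By Lemma 6.3, it follows its shadow to none of the last $\lceil N/2\rceil$ leaves.

Condition only on that starting state. Step $s$ of the shadow has probability at least $p_s$. We can therefore couple the chain with independent percolation, in which edges at level $s$ are open with probability $p_s$, so that the chain follows the shadow along every open path from $v$.

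Let $Z$ count the open paths to the last $\lceil N/2\rceil$ leaves. Put $P=\prod_sp_s$, so that $\mu=\mathbb EZ\ge NP/2$. Let $\Delta$ be the sum, over ordered pairs of these paths that share an edge, of the probability that both are open. Equal pairs are included. Grouping pairs by the length $s$ of their common part, the spread condition gives
$$\Delta\le\mu\,NP\sum_{s\ge1}L^{-3s}\le4\mu^2/L^3.$$
Janson's inequality [21, Theorem 2.14] states that $\Pr[Z=0]\le\exp(-\mu^2/(2\Delta))$. This is at most $e^{-L^3/8}$. The candidates are independent and $\lfloor N/2\rfloor\ge N/3$. So the fixed data form a ladder with probability at most $e^{-L^3N/24}$.

*Union bound.* By (1), there are $e^{O(L^2)}$ choices for each vertex, candidate and trajectory. The total probability is at most $\sum_{N\ge2}e^{O(L^2N)-L^3N/24}\le e^{-L}$. ∎

Call windows $\xi,\xi'$ *adjacent* if, for some generator $c$, we have $\xi'_r(w)=\xi_r(cw)$ for all $r$ whenever both sides are defined. This relation is symmetric, and $W(o)$ is adjacent to $W(c)$. On tame windows, define
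$$q(\xi,r)=-\psi(\xi_r(o))\in[-L,0].$$
Scores change by at most $2$ between adjacent windows.

**Lemma 6.5 (Short lists).** *Let $\xi$ be tame, let $t\ge1$ be an integer, let $b$ be any offsets, and let $A\subseteq\mathcal R$ be nonempty. There is $A'\subseteq A$ with $|A'|\le e^{\lambda t}$ such that*
$$\max_{A'}(q+b)\ge\max_A(q+b)-3$$
*at every tame window within $t$ steps of $\xi$.*

*Proof.* If $t>L$, take $A'=A$. Otherwise, a walk from $\xi$ through generators $c_1,\dots,c_s$, with $s\le t$, ends at a window whose root states are $\xi_r(c_1\cdots c_s)$. So it suffices to treat the scores $b_r-\psi(\xi_r(z))$ at tree vertices $z$ within distance $t$ of $o$. Let $V(z)$ be their maximum over $A$.

Build $A'$ greedily. While there is a vertex $z_i$ at which all previously chosen candidates score below $V(z_i)-3$, add a candidate $a_i\in A$ attaining $V(z_i)$. The $z_i$ are distinct, and so are the $a_i$.

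Classify the pairs by the depth of $z_i$, the value $\lfloor V(z_i)\rfloor$, and the drop times of $a_i$'s trajectory from $o$ to $z_i$. Since $|V(z_i)-V(o)|\le2t$, there are at most $(t+1)(4t+1)2^t\le20^t$ classes. For $i<i'$ in one class, the score of $a_i$ at $z_{i'}$ is below $V(z_{i'})-3<V(z_i)-2$. Hence each class is a ladder, and $|A'|\le(40L^{12})^t\le e^{\lambda t}$. ∎

**Lemma 6.6 (No global solution).** *There are no laws $M_\xi$, indexed by the tame windows, that have error at most $\theta-1$ everywhere and satisfy*
$$M_{\xi'}(A)\ge k^{-1/4}M_\xi(A)-k^{-1/2}\tag{2}$$
*for all adjacent $\xi,\xi'$ and all $A\subseteq\mathcal R$.*

*Proof.* Consider the following events.

1. Some candidate has state $\{0\}$ at $o$.
2. Each candidate has a lower height than at $o$ at no more than $\sqrt k$ neighbors of $o$.
3. Each candidate of cost at most $\theta$ at $o$ has a greater height at $pk/2$ or more neighbors of $o$.

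Given the states at $o$, the counts in the last two events are binomial, with means at most $1$ and equal to $pk$ respectively. The three failure probabilities are therefore at most $e^{-\sqrt m}$, $me^{2-\sqrt k}$ and $me^{-pk/8}$. Their sum is at most $e^{-L}$.

Suppose the laws exist, and set $M_\xi=0$ on windows that are not tame. Choose a uniform generator $c$ and put
$$\xi=W(o),\qquad\xi'=W(c),\qquad A=\{r:h(X_r(c))>h(X_r(o))\}.$$
Under event 1, regret at most $\theta-1$ means cost at most $\theta$. Events 1 and 3, together with Lemma 6.4, give
$$\mathbb E\,M_\xi(A)\ge(1-2e^{-L})\cdot\frac34\cdot\frac p2\ge\frac p4.$$
Left multiplication by $c$ exchanges the two windows and preserves the law of $X$. So event 2 gives
$$\mathbb E\,M_{\xi'}(A)=\mathbb E\,M_\xi\{r:h(X_r(c))<h(X_r(o))\}\le k^{-1/2}+e^{-L}.$$
Take expectations in (2), losing at most $e^{-L}$ for the event that $\xi'$ is not tame. We obtain $k^{-1/4}p/4\le2k^{-1/2}+2e^{-L}\le4k^{-1/2}$. Thus $k^{1/4}\le16L$, contradicting $k\ge L^8$. ∎

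### 6.3 Local solutions and the Boolean cube

On a tree, the short lists can be chosen consistently. Put $\nu=\lceil\log_2L\rceil$.

**Lemma 6.7 (Consistent answers on a tree).** *Label a finite tree by tame windows so that neighbors receive adjacent windows, and give each vertex the scores of its label. For every $b$, there is a map $\sigma$ from vertices to candidates whose regret for $q+b$ is at most $3\nu$ everywhere. Moreover, $\sigma$ takes at most $e^{5\lambda t}$ values on any ball of integer radius $t\ge1$.*

*Proof.* Root the tree. For $z$ at depth $D$, let $v_i(z)$ be its ancestor at depth $2^i(\lfloor D/2^i\rfloor-1)_+$. This ancestor is within distance $2^{i+1}$ of $z$. It is either the root or at least $2^i$ above $z$. Also, $v_i(z)$ determines $v_{i+1}(z)$, so the fibers of $v_0,\dots,v_\nu$ form nested partitions.

Give each part at level $\nu$ the list $\mathcal R$. For each part at level $i<\nu$, apply Lemma 6.5 to its parent's list, with center $v_i$ and radius $2^{i+1}$. Every list at level $i$ then has size at most $\exp(2^{i+1}\lambda)$. Let $\sigma(z)$ be the best candidate at $z$ in its level-$0$ list. Each level loses at most $3$, which proves the regret bound.

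Consider a ball of radius $t$ around $y$, and choose $i$ with $t\le2^i<2t$. If $i>\nu$, then $m\le e^t$ and we are done. Otherwise, for $z$ in the ball, $v_i(z)$ is an ancestor of $y$ at one of at most three depths. So $\sigma$ takes at most $3e^{4\lambda t}\le e^{5\lambda t}$ values on the ball. ∎

*Proof of Theorem 6.1.*

**The datasets.** Let $G$ have vertices $(\xi,i)$, with $\xi$ tame and $i\in\{0,1\}$. Join $(\xi,0)$ to $(\xi',1)$ when the windows are adjacent. Fix an integer $\gamma>8(R+L)$. Take a finite covering graph $G_1$ of $G$ with no cycle shorter than $\gamma$. Such a cover exists because free groups are residually finite.

In each component of $G_1$, choose a base vertex $v_0$. A *codeword over $v$* is the indicator vector of an edge set in that component whose odd-degree vertices are $\{v_0\}\triangle\{v\}$. Append tags so that codewords from different components differ in at least $\gamma$ places. Let $\mathcal Y$ be the graph on codewords with Hamming adjacency.

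Suppose codewords over $v$ and $v'$ differ in $t<\gamma$ places. Their difference is a forest with odd-degree vertices $\{v\}\triangle\{v'\}$, so it is a path from $v$ to $v'$. Toggling its edges in order joins the codewords by a path of length $t$ in $\mathcal Y$. The case $t=1$ shows that $\mathcal Y$ covers $G_1$, and hence $G$. In particular, $\mathcal Y$ has no cycle shorter than $\gamma$, and each codeword inherits a window and its scores.

Now repeat each coordinate $\ell=\lceil64\lambda/\varepsilon\rceil$ times, forming a *block*. Note that $\varepsilon\ell\le2^{10}\log L$. The dataset graph is the whole cube on the repeated coordinates, with score
$$\hat q(y,r)=\max\Big\{-L,\ \max_{z\in\mathcal Y}\big(q(z,r)-4d(y,z)/\ell\big)\Big\}.$$
This agrees with $q$ on codewords. Indeed, the scores of codewords at distance $t\ell$ differ by at most $2t$ if $t<\gamma$, and by at most $L$ in all cases.

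**Global hardness.** Suppose a mechanism with the stated privacy has error at most $\theta-1$ everywhere. Adjacent codewords $y,y'$ are at distance $\ell$. With $\delta=\varepsilon L^{-2^{j+2}}$, group privacy gives
$$M_{y'}(A)\ge e^{-2^{j-10}\varepsilon\ell}M_y(A)-\ell\delta\ge k^{-1/4}M_y(A)-k^{-1/2}.$$
Average $M$ over the codewords above $(\xi,i)$, and then over $i$. Every edge of $G$ lifts to a perfect matching between fibers, so the averages satisfy (2). They also have error at most $\theta-1$. This contradicts Lemma 6.6. Part 2 follows, since $\theta-1\ge5\kappa\log L$.

**Local mechanisms.** Fix a dataset $x$ and offsets $b$, and let $r_0$ maximize $b$. If no codeword is within $R+L\ell$ of $x$, then $\hat q=-L$ on $B(x,R)$ and we return $r_0$.

Otherwise, choose such a codeword and let $\mathcal Y_0$ consist of the codewords within $2(R+L\ell)$ of it. No other codeword affects $\hat q$ on $B(x,R)$. By the choice of $\gamma$, the graph $\mathcal Y_0$ is a tree in which Hamming distance is $\ell$ times tree distance. Hence distinct edges of $\mathcal Y_0$ flip distinct blocks.

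Take $\sigma$ from Lemma 6.7. For $z\in\mathcal Y_0$, put
$$V(z)=\max_r\,(q(z,r)+b_r),\qquad\phi_y(z)=V(z)-4d(y,z)/\ell.$$
Let $f(y,r)$ be the maximum of $\phi_y(z)$ over $z\in\sigma^{-1}(r)$. For $r=r_0$, include the extra term $b_{r_0}-L$. An empty maximum is $-\infty$. The finite values of $f$ have sensitivity at most $4/\ell$, so sampling with weights $\exp(\varepsilon\ell f(y,r)/8)$ is $\varepsilon$-DP on the whole cube.

Fix $y\in B(x,R)$. Then $f^*=\max_rf(y,r)$ equals the maximum of $\hat q+b$ at $y$. Also, $\hat q(y,r)+b_r\ge f(y,r)-3\nu$ for every $r$. It remains to count the candidates with $f(y,r)\ge f^*-t$, for integers $t\ge1$.

Suppose some $\bar z$ has $\phi_y(\bar z)\ge f^*-t$; otherwise only $r_0$ is counted. Since $V(\bar z)\le b_{r_0}\le f^*+L$, we have $d(y,\bar z)\le(L+t)\ell/4$. Call a tree edge *heavy* if $y$ and $\bar z$ differ in more than $\ell/8$ places of its block. There are at most $2(L+t)$ heavy edges.

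Crossing any other edge away from $\bar z$ increases $d(y,\cdot)$ by at least $3\ell/4$ and increases $V$ by at most $2$. So it decreases $\phi_y$ by at least $1$. Because $\phi_y\le f^*$, every $z$ with $\phi_y(z)\ge f^*-t$ is within $t$ steps of $\bar z$ or of the far endpoint of a heavy edge. By Lemma 6.7, the count is at most
$$1+(2L+2t+1)e^{5\lambda t}\le e^{6\lambda t}.$$
Consequently
$$\Pr[f(y,r)<f^*-7]\le\sum_{t\ge8}e^{6\lambda t-8\lambda(t-1)}\le\sum_{t\ge8}e^{-\lambda t}\le\frac14.$$
The error on $B(x,R)$ is at most $3\nu+7\le5\log L$. This proves part 1. ∎

## 7 Applications

Both applications run Theorem 5.3 with $j=\lceil\sqrt{\log_2L}\rceil$ and parameter $\varepsilon_0=\varepsilon/2^{j+4}$, where $\varepsilon\le1/4$. The resulting mechanism is pure $\varepsilon$-DP, and both $2^j$ and $J$ are $L^{o(1)}$.

**Smooth sensitivity sets.** Let $K\subseteq\mathbb R^{\mathcal R}$ be convex with $K=-K$. Let $\mathrm{Opt}_\varepsilon(K)$ be the minimax error of $\varepsilon$-DP selection when the dataset is the score vector itself and neighbors differ by an element of $K$. Scalar, per-candidate and Euclidean sensitivity bounds are particular choices of $K$.

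**Corollary 7.1.** *Suppose such sets $K_x$ satisfy $q(x',\cdot)-q(x,\cdot)\in K_x$ and $K_{x'}\subseteq e^\beta K_x$ for all neighbors, where $\beta\le\varepsilon/(2^{j+6}L)$. Then the mechanism has error at most $L^{o(1)}\,\mathrm{Opt}_\varepsilon(K_x)$ at every $x$.*

*Proof.* On $B(x,4L/\varepsilon_0)$, all the sets lie in $eK_x$. Let $T$ be the radius in Theorem 5.3 for $\varepsilon_0$ and $\rho=1/4$. Take $z\in B(x,T)$ and $0\le\alpha<\mathrm{PS}_{\varepsilon_0}(z)$. There is an $\alpha$-contest of size $N>e^{2\varepsilon_0t}$, with $t\ge1$, whose witness score vectors lie in $q(z,\cdot)+etK_x$.

Choose an integer $t'$ with $\log N/(4\varepsilon)\le t'<\log N/(2\varepsilon)$. Multiply all vectors and offsets by $t'/(et)$, which is at least $1/(e2^{j+5})$. This gives a contest of size above $e^{2\varepsilon t'}$ on a ball of radius $t'$ in the problem defining $\mathrm{Opt}_\varepsilon(K_x)$. Offsets in that problem are translations. Lemma 2.4(1) therefore gives $\alpha\le e2^{j+5}\,\mathrm{Opt}_\varepsilon(K_x)$. Now apply Theorem 5.3. ∎

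**Clique-densest sets.** Here $n,k,\ell$ have their meanings from [1]. The dataset is an $n$-vertex graph under edge privacy. The candidates are the $k$-sets of vertices, each scored by the number of $\ell$-cliques it contains, for a fixed $\ell\ge3$.

**Corollary 7.2.** *On every graph $G$ of maximum degree $D$, the mechanism has error at most*
$$\frac{(k\log n)^{1+o(1)}}{\varepsilon}\Big(D+\frac{\log n}{\varepsilon}\Big)^{\ell-2}.$$

*Proof.* Consider an $\alpha$-contest on $B(G,t)$ of size above $e^{2\varepsilon_0t}$. Then $t<k\log n/(2\varepsilon_0)$. Put $\Delta=\log(2n+1)/\varepsilon_0$. For a member $S$, let $H$ be the set of vertices meeting at least $\Delta$ of the edges changed in its witness. Since $|H|\le2t/\Delta$, the pair $(H,S\cap H)$ has at most $(2n+1)^{2t/\Delta}=e^{2\varepsilon_0t}$ values. So two members share this pair. Cliques inside $H$ do not affect their score difference.

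For either witness, count the changed cliques not inside $H$. At most $t(D+\Delta)^{\ell-2}$ contain a changed edge with an endpoint outside $H$. Each of the others contains a changed edge inside $H$ and a vertex outside $H$ joined to its endpoints in $G$. There are at most $tD(D+\Delta)^{\ell-3}$ of these. The score difference changes by more than $2\alpha$ between the two witnesses, so $\alpha<2t(D+\Delta)^{\ell-2}$.

Thus $\mathrm{PS}_{\varepsilon_0}(G)\le(k\log n/\varepsilon_0)(D+\Delta)^{\ell-2}$. Apply this bound throughout $B(G,T)$, where degrees are at most $D+O(J/\varepsilon_0)$, and use Theorem 5.3. ∎

Take polylogarithmic degrees, constant $\varepsilon$, and $k=n^c$ with $0<c<1$. The bound is then $k^{1+o(1)}$ under pure DP. The bound in [1] is $k^{\ell-2+o(1)}$ under approximate DP with inverse-polynomial $\delta$.

## 8 Conclusions

One mechanism can use all the local sensitivity information of a selection problem, but only at a price. With a budget larger by a factor of order $2^j$, the optimal regret ratio is about $(\log m)^{1/(j+1)}$. The cost remains even when every neighborhood admits an equally accurate private solution.

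Three limitations remain. The mechanism is information-theoretic, and we make no claim about its running time. The lower bound uses a cube of very large dimension. Finally, the constants in the two budgets differ, so the exact exponent for a given constant budget factor is still open.
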